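# Smart broadcasting: How long must you watch before you post?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A broadcaster can decide when to post by fitting her followers' feeds and maximizing her top-$k$ visibility in the fitted model, as proposed by Karimi et al. Could another method do much better with the same history? We determine, up to absolute constants, the minimax additive regret of learning a Poisson posting intensity from $d$ i.i.d. days. The worst case is over audiences whose members may share stories and have different online hours. For piecewise constant Poisson feeds, fitting and then optimizing is optimal. On a fine enough time grid, the optimal regret for average visibility is $d^{-1}+k^{-1/3}d^{-2/3}$, whatever the number $n\ge2$ of followers. For the least visible follower it is $\min\{1,\sqrt{\log n/d}\}$, and we find the rate for every intermediate task. For arbitrary feeds, the Poisson fit can be inconsistent. On a fine enough grid the optimal rate for average visibility is then $d^{-2/3}$, and a different convex program attains it.

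## 1 Introduction

Anyone who posts on a social network competes for a few slots at the top of her followers' feeds. Karimi, Tavakoli, Farajtabar, Song and Gomez-Rodriguez [1] made this precise by modeling posts and feeds as inhomogeneous Poisson processes. They showed that the expected time a broadcaster spends among the $k$ newest stories is concave in her posting intensity. Two tasks thus become convex programs. Average visibility maximization (AVM) serves all followers, and minimax visibility maximization (MVM) serves the least visible ones.

Their guarantee holds for the fitted model, and their experiments suggest that the fit matters. On held-out data, the method keeps its lead over simple baselines for AVM but loses almost all of it for MVM. This raises the question of how much visibility is lost to limited data, and whether a better learner could recover it.

In this paper, we answer the question in the worst case, for learners that output a Poisson intensity after seeing $d$ i.i.d. days. For $n\ge2$ followers and a fine enough grid, the optimal regret has the following order.

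| Task | Poisson feeds | Arbitrary feeds |
|---|---|---|
| Average over all followers | $d^{-1}+k^{-1/3}d^{-2/3}$ | $d^{-2/3}$ |
| Least visible follower | $\min\{1,\sqrt{\log n/d}\}$ | $\min\{1,\sqrt{\log n/d}\}$ |

Our theorems also cover the $m$ least visible followers for every $m$ and, for Poisson feeds, every grid with at least five pieces.

The main construction uses two followers to embed the estimation of a monotone density in the when-to-post problem. Matching upper bounds show that, in its own model, the method of [1] cannot be improved by more than a constant factor. These bounds need no assumption on the budget or on the size of the feed rates. They also show what the Poisson assumption is worth: in the nonparametric term, it multiplies the number of days by $\sqrt k$.

**Related work.** The when-to-post problem goes back to Spasojevic et al. [2]. After [1], Zarezade et al. [3, 4] designed feedback policies for a quadratic rank loss, and Gatmiry and Gomez-Rodriguez [5] used visibility to select links. We know of no earlier regret lower bound for learning a broadcasting intensity.

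The closest statistical result is by Upadhyay et al. [6], for web crawling with constant Poisson rates. They show that the regret of a plug-in policy is quadratic in the estimation error, with constants depending on bounds for the rates. They also point out that the problem of [1] has a learning version. Our results show that time-varying rates change the exponent.

MVM is a form of group distributionally robust optimization. For generic convex losses, Soma et al. [7] prove square-root upper bounds, and a lower bound for the single worst group. Our MVM instance shares their device of hiding one altered group among losses with opposite slopes. Here the instance must be realized by feeds, and we obtain the sharp dependence on $m/n$.

The exponent $2/3$ is classical for monotone densities [8, 9]. We also borrow the testing methods of Le Cam and Assouad [10], the use of a negative quadratic offset [11], and approximation by adaptive halving [12].

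## 2 Background on Point Processes and Testing

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only. Define
$$q(x)=q_k(x)=\frac{x^{k-1}e^{-x}}{(k-1)!},\qquad Q(x)=\int_x^\infty q=\mathbb P\{\mathrm{Poi}(x)<k\}.$$
We will use
$$q\le k^{-1/2},\qquad q\ge e^{-2}k^{-1/2}\ \text{ on }[k,k+\sqrt k],\qquad Q(k)\le\tfrac12. \tag{1}$$
The first bound follows from Stirling's formula at the mode. For the second, $q(k)\ge1/(e\sqrt k)$, and $-(\ln q)'\le k^{-1/2}$ on the interval. The third says that a Gamma median is below the mean [13].

We need two concentration inequalities. The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality [14] says that an empirical distribution function of $d$ i.i.d. samples has uniform error above $u$ with probability at most $2e^{-2du^2}$. Bernstein's maximal inequality says that a Poisson process $\Pi$ of rate $d$ satisfies
$$\mathbb P\Big\{\sup_{x\le y}\big|\Pi[0,x)/d-x\big|>u\Big\}\le2\exp\Big(-\frac{du^2}{2y+2u/3}\Big). \tag{2}$$

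For lower bounds, suppose that nonnegative losses satisfy $L_0+L_1\ge c$ pointwise. Then
$$\mathbb E_{P_0}L_0+\mathbb E_{P_1}L_1\ge c\,\big(1-\mathrm{TV}(P_0,P_1)\big). \tag{3}$$
We have $\mathrm{TV}\le1/2$ whenever $\mathrm{KL}\le1/2$ or $\chi^2\le1$ [10]. For $\mathrm{Poi}(x')$ relative to $\mathrm{Poi}(x)$, we have $\mathrm{KL}\le(x'-x)^2/x$ and $1+\chi^2=e^{(x'-x)^2/x}$.

## 3 From Feed Histories to Regret

**Representation of feeds.** A day $[0,T]$ is divided into $M$ equal pieces. For each of $n$ followers, one day of data records the pieces in which she is online and the arrival times of other users' stories in her feed. The *significance* $s_v(t)$ is the probability that follower $v$ is online at time $t$.

The learner observes $d$ i.i.d. days. Within a day, any dependence between followers is allowed, since they may follow the same accounts. We consider two classes of instances:

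- In $\mathcal P_{\rm Poi}$, each follower's stories form a Poisson process whose intensity $\mu_v$ is constant on pieces. This is the model of [1].
- In $\mathcal P_{\rm all}$, the stories form arbitrary finite point processes.

**Definition of regret.** The broadcaster posts as an independent Poisson process. Her intensity lies in the set $\Lambda$ of nonnegative functions that are constant on pieces and satisfy $\int_0^T\lambda\le C$. As in [1], she has no visible post at time $0$.

Let $f_v(t)$ be the probability that one of her posts is among the $k$ newest stories of $v$, and put
$$V_v(\lambda)=\frac1T\int_0^Ts_v(t)f_v(t)\,dt.$$
Let $U(\lambda)$ be the mean of the $m$ smallest values $V_v(\lambda)$. Thus $m=n$ is AVM and $m<n$ is MVM. The *regret* of $\lambda$ is $R(\lambda)=\max_\Lambda U-U(\lambda)$.

A learner knows $k,m,n,M,T,C$ and maps the data, possibly at random, to some $\hat\lambda\in\Lambda$. The minimax regret is
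$$R^*(\mathcal P)=\sup_{C>0}\ \inf_{\hat\lambda}\ \sup_{P\in\mathcal P}\ \mathbb E\,R(\hat\lambda).$$

**Computation of visibility.** Fix $v$ and $t$. Let $A$ be the age at time $t$ of the $k$-th newest story by others, with $A=t$ if there are fewer than $k$. For $0\le a<t$, let $S(a)=\mathbb P\{A>a\}$. Also put $\psi_\lambda(a)=1-\exp(-\int_{t-a}^t\lambda)$. The broadcaster is visible exactly when she has posted since time $t-A$. Hence
$$f_v(t)=\mathbb E\,\psi_\lambda(A)=\int_0^tS(a)\psi_\lambda'(a)\,da. \tag{4}$$
For a Poisson feed, $S(a)=Q(\int_{t-a}^t\mu_v)$, and (4) is Lemma 1 of [1].

**Two learners.** Both learners replace $s_v$ by its empirical frequency $\hat s_v$, and $S$ by an estimate $\hat S$. This gives concave functions $\hat V_v$ and $\hat U$, and they maximize $\hat U$ over $\Lambda$.

- The *plug-in learner* is the method of [1] with maximum likelihood fits. It takes $\hat\mu_v$ to be the average observed rate on each piece, and $\hat S(a)=Q(\int_{t-a}^t\hat\mu_v)$.
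- The *empirical learner* takes $\hat S(a)$ to be the fraction of days on which $A>a$.

To state our results, define
$$\varphi(\rho)=(1-\rho)\sqrt{\ln\frac1{\rho(1-\rho)}}\quad(0<\rho<1),\qquad\varphi(1)=0.$$

**Theorem 1.** *For all $d,k\ge1$, $n\ge2$, $1\le m\le n$ and $M\ge5$,*
$$R^*(\mathcal P_{\rm Poi})\asymp\min\left\{1,\ \frac1d+\frac{\min\{M,(d\sqrt k)^{1/3}\}}{d\sqrt k}+\frac{\varphi(m/n)}{\sqrt d}\right\}.$$
*The plug-in learner attains this rate.*

**Theorem 2.** *If in addition $M\ge d^{1/3}$, then*
$$R^*(\mathcal P_{\rm all})\asymp\min\left\{1,\ d^{-2/3}+\frac{\varphi(m/n)}{\sqrt d}\right\}.$$
*The empirical learner attains this rate.*

The upper bounds hold for every budget. The lower bounds hold already for $C=5$, even if the learner is told the significances. Note that leaving any fixed fraction of the followers out of the objective slows the rate to $d^{-1/2}$.

## 4 On the Hardness of Visibility Shaping

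In this section $C=5$, and each piece has length one.

**Ladder instances.** A *ladder* begins with blocks $j=1,\dots,J$. Block $j$ consists of one free piece, then $w_j$ reading pieces, then one story piece. After the last block come one more free piece and $w$ final pieces. There are two main kinds of followers:

- An *early* follower receives no stories from others and is online exactly in the reading pieces.
- A *late* follower receives stories only in the story pieces and is online exactly in the final pieces.

To fill up the audience we also use followers who are never online, and *ideal* followers, who are always online and receive no stories from others. Under every $\lambda$, nobody has larger visibility than an ideal follower.

Let $p_j$ be the probability that the late follower's $k$-th last story of the day lies in story piece $j$. Let $p_0$ be the probability that she receives fewer than $k$ stories. Write $\ell_j$ for the integral of $\lambda$ up to the start of story piece $j$.

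**Lemma 3.** *Every $\lambda\in\Lambda$ satisfies*
$$TV_{\rm early}\le\sum_{j=1}^Jw_j(1-e^{-\ell_j}),\qquad TV_{\rm late}\le w\Big(1-p_0e^{-C}-\sum_{j=1}^Jp_je^{\ell_j-C}\Big).$$
*Every sequence $0\le\ell_1\le\dots\le\ell_J\le C$ arises from some $\lambda\in\Lambda$ that attains both bounds.*

*Proof.* By the end of the reading pieces of block $j$, the budget spent is $\ell_j$. After any story in story piece $j$, at most $C-\ell_j$ remains. Now apply (4). Equality holds when the whole budget is spent in free pieces. ∎

A ladder with $M_0\le M$ pieces fits any grid of $M$ pieces. We split each of its pieces into $\lfloor M/M_0\rfloor$ parts and append pieces with no stories and nobody online. Lemma 3 still holds, with all visibilities multiplied by a common factor of at least $1/2$.

**Average visibility.** For $m\ge2$, take $\lfloor m/2\rfloor$ early followers and $\lfloor m/2\rfloor$ late followers who all receive the same stories. Add $n-m$ ideal followers and, if $m$ is odd, one who is never online. Then $U$ is $V_{\rm early}+V_{\rm late}$ times a factor of at least $1/3$.

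By Lemma 3, the broadcaster must minimize $\sum_j(w_je^{-\ell_j}+wp_je^{\ell_j-C})$. The $j$-th term equals $2\sqrt{w_jwp_je^{-C}}\cosh(\ell_j-\ell_j^*)$, where
$$\ell_j^*=\frac12\Big(C+\ln\frac{w_j}{wp_j}\Big).$$
Therefore, whenever $0\le\ell_1^*\le\dots\le\ell_J^*\le C$,
$$R(\lambda)\ge\frac1{3T}\sum_{j=1}^J\sqrt{w_jwp_je^{-C}}\,(\ell_j-\ell_j^*)^2. \tag{5}$$
So posting well requires estimating the nonincreasing sequence $p_j/w_j$ in a squared loss. This gives the following theorem, proven in Appendix A.

**Theorem 4.** *For $m\ge2$ and $M\ge5$,*
$$R^*(\mathcal P)\gtrsim\frac1d+\frac{\min\{M,D^{1/3}\}}D,$$
*where $D=d\sqrt k$ for $\mathcal P_{\rm Poi}$ and $D=d$ for $\mathcal P_{\rm all}$.*

**Minimax visibility.** The *short ladder* has $J=w_1=w=1$, and hence five pieces. On it, an MVM objective has a kink where early and late followers are equally visible. Altering one hidden group of late followers moves the kink, and the resulting regret is linear in the shift. Appendix B proves the following.

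**Theorem 5.** *For $m<n$ and $M\ge5$, we have $R^*(\mathcal P_{\rm Poi})\gtrsim\min\{1,\varphi(m/n)/\sqrt d\}$.*

**Feeds that are not Poisson.** The short ladder also shows why Theorem 2 needs a different learner. Let $m=n=2$. Let the story piece hold $8k$ stories with probability $1/2$, and none otherwise, so that $p_1=1/2$.

The fitted Poisson mean tends to $4k$. Hence the fitted value $\hat p_1$ tends to $1-Q(4k)$, which is at least $3/4$ by Markov's inequality. By (5) in the fitted model, the plug-in learner eventually chooses $\ell_1=(C-\ln\hat p_1)/2$. By (5) in the true model, its regret stays above a positive absolute constant as $d\to\infty$.

## 5 Optimal Learning Algorithms

The uniform error of $\hat S$ can be of order $d^{-1/2}$, so uniform convergence does not give the rates above. We instead split the error into two parts. The first is absorbed by the curvature of the objective and enters the regret squared. The second is uniformly small.

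Below, $\mathbb E_A$ averages over a fresh copy of $A$ with the data held fixed, and $\|\cdot\|_p$ is the $L^p$ norm over the data.

**Definition 6.** An estimate $\hat S$ is *$\varepsilon$-accurate* if the following hold for every $v$ and $t$.

1. For all $p\ge2$, $\big\|\sup_a|S(a)-\hat S(a)|\big\|_p\lesssim\sqrt{p/d}$.
2. There are random functions $\beta$ and $r$ such that
$$S(a)-\hat S(a)=\mathbb E_A\big[\beta(A)\mathbf 1\{A>a\}\big]+r(a),\qquad\mathbb E\big[\mathbb E_A\beta(A)^2+\sup|r|\big]\lesssim\varepsilon.$$

The next two lemmas are proven in Appendices C and D.

**Lemma 7.** *If $\hat S$ takes values in $[0,1]$ and is $\varepsilon$-accurate, then a maximizer $\hat\lambda$ of $\hat U$ satisfies*
$$\mathbb E R(\hat\lambda)\lesssim\varepsilon+\frac1d+\frac{\varphi(m/n)}{\sqrt d}.$$

**Lemma 8.** *On $\mathcal P_{\rm all}$, the empirical estimate is $d^{-2/3}$-accurate. On $\mathcal P_{\rm Poi}$, the plug-in estimate is $\varepsilon$-accurate with*
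$$\varepsilon=\frac1d+\frac{\min\{M,(d\sqrt k)^{1/3}\}}{d\sqrt k}.$$

*Proof of Theorems 1 and 2.* The upper bounds follow from Lemmas 7 and 8 and from $R\le1$. For the lower bounds, take the larger of the bounds in Theorems 4 and 5, using $\mathcal P_{\rm Poi}\subset\mathcal P_{\rm all}$. If $m=n$, Theorem 4 suffices. If $m=1$, Theorem 5 suffices, because $\varphi(1/n)\ge1/2$. ∎

## 6 Conclusions

We have determined how much visibility a Poisson broadcaster must lose, in the worst case, because her history is finite. Within the model of [1], no learner improves on fitting and optimizing by more than a constant factor. Outside that model, optimizing directly on the recorded feeds is still a convex problem, and it is rate-optimal on fine grids.

The gap between AVM and MVM agrees with the held-out experiments of [1], although a worst-case theorem cannot identify the cause on a particular dataset. Our hard instances use follower-specific online hours and, for general $m$, followers who share stories. Faster rates may be possible without these features. The lower bounds also do not cover learners that leave the class of Poisson strategies.

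## Appendix A. Proof of Theorem 4

**The term $1/d$.** Use the short ladder, with Poisson mean $k$ or $k+\sqrt{k/(2d)}$ in the story piece. The KL divergence over $d$ days is at most $1/2$. By (1), the two values of $p_1$ lie in $[1/2,1]$ and differ by at least $e^{-2}/\sqrt{2d}$. The two values of $\ell_1^*$ therefore lie in $[0,C]$ and differ by at least half that amount. Now (3) and (5) give regret $\gtrsim1/d$. This proves the theorem when $M<74$.

**A family of ladders.** For $M\ge74$, set
$$N=\min\{\lfloor M/74\rfloor,\lfloor(4D)^{1/3}\rfloor\},\qquad\eta=\sqrt{\frac{N^3}{4D}}\le1,\qquad\delta=\frac1{64N^2}.$$
Take $J=2N+1$, $w=N$, $w_J=64N$, and $w_j=1$ for $j\le2N$. The ladder has $71N+3\le M$ pieces. For $\omega\in\{0,1\}^N$ and $1\le i\le N$, put
$$p_{2i-1}=(4N-2i+\eta\omega_i)\delta,\qquad p_{2i}=(4N-2i-\eta\omega_i)\delta,\qquad p_J=1-Q(k).$$
The numbers $p_1,\dots,p_{2N}$ are nonincreasing, lie in $[N\delta,4N\delta]$, and sum to at most $1/8<e^{-2}$. The ratios $w_j/(wp_j)$ are thus nondecreasing: they lie in $[16,64]$ for $j\le2N$ and in $[64,128]$ for $j=J$. Since $\ln128<5$, inequality (5) applies. Its coefficients $\sqrt{w_jwp_je^{-C}}$ are at least $e^{-5/2}/8$.

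**Realization by Poisson feeds.** Put $x_J=k$, and define $x_j$ for $j<J$ by $\int_{x_{j+1}}^{x_j}q=p_j$. By (1), all these points exist and lie in $[k,k+\sqrt k]$. Give story piece $J$ the mean $k$, and give story piece $j<J$ the mean $x_j-x_{j+1}$, which is at least $\sqrt kN\delta$. The $k$-th last story then lies in pieces $j,\dots,J$ with probability $1-Q(x_j)=p_j+\dots+p_J$, as required.

Flipping $\omega_i$ moves only $x_{2i}$, and by at most $e^2\sqrt k\,\eta\delta$. Two means change, so over $d$ days
$$\mathrm{KL}\le2d\,\frac{e^4k\eta^2\delta^2}{\sqrt kN\delta}\le\frac{2d\sqrt k\,\eta^2}{N^3}=\frac12.$$

**Realization by arbitrary feeds.** Here $D=d$. With probability $p_j$, deliver exactly $k$ stories at fixed times in story piece $j$. With the remaining probability, deliver none. Since $\mathrm{KL}\le\chi^2$ for each day, flipping $\omega_i$ gives $\mathrm{KL}\le2d\eta^2\delta^2/(N\delta)\le1/2$.

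**Averaging.** The value $\ell_{2i}^*$ depends only on $\omega_i$, and flipping that bit changes it by
$$\frac12\ln\frac{4N-2i}{4N-2i-\eta}\ge\frac\eta{8N}.$$
Apply (3) to each pair of vectors that differ only in bit $i$. For any learner, the average of $\mathbb E(\ell_{2i}-\ell_{2i}^*)^2$ over $\omega$ is then $\gtrsim\eta^2/N^2$. Sum over $i$ in (5) and use $T\le74N$. The average regret is
$$\gtrsim\frac{\eta^2}{N^2}=\frac N{4D}\gtrsim\frac{\min\{M,D^{1/3}\}}D.\qquad∎$$

## Appendix B. Proof of Theorem 5

**Hiding a group.** Use the short ladder with $G\ge1$ groups of late followers. Members of a group receive the same stories, and different groups are independent. Let
$$\theta=\min\{1,\sqrt{\ln(1+G)/d}\},\qquad\{x,x'\}=\{k,\ k+\theta\sqrt k\},$$
with the order of $x,x'$ chosen below. Under the null hypothesis, every group has Poisson mean $x$. Under the alternative, one uniformly chosen group has mean $x'$ instead.

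Under the null, the likelihood ratio is an average of $G$ independent variables of mean one. Each has second moment at most $e^{d\theta^2}\le1+G$. Hence $\chi^2\le1$. In both cases below, the regret function does not depend on which group is altered. By (3), it suffices to bound from below the sum of the two regrets of an arbitrary $\lambda$.

**Visibility curves.** Put $p=1-Q(x)$ and $p'=1-Q(x')$. By (1), both are at least $1/2$, and $|p-p'|\ge\theta/e^2$. Under both hypotheses, let early followers be online in the reading piece with probability $s=1-(1-p)e^{-C}$, independently of the feeds. Note that $p\le s\le1$. Define
$$\ell_0=\tfrac12\big(C+\ln(s/p)\big)\in[2.5,3],\qquad y=\ell_1-\ell_0,\qquad\kappa=\sqrt{spe^{-C}}\gtrsim1.$$
By Lemma 3, the values $TV_v$ of early, ordinary late and altered late followers are at most
$$F=s-\kappa e^{-y},\qquad H=s-\kappa e^y,\qquad\tilde H=H-(p'-p)e^{-C}(e^{\ell_1}-1),$$
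respectively. For each $\ell_1\in[0,C]$, the three bounds are attained together. Since $U$ is nondecreasing in every $V_v$, we may assume equality when bounding regret from below.

On this range, $F$ increases while $H$ and $\tilde H$ decrease, and all three slopes have magnitude in $[e^{-5}/2,1]$. We have $F<\tilde H$ at $\ell_1=0$ and $F>\tilde H$ at $\ell_1=C$. So $F$ and $\tilde H$ cross at a unique point $y'$. At $y=0$ we have $F=H$ and $|F-\tilde H|\ge|p-p'|/16$. Therefore $|y'|\ge|p-p'|/32\gtrsim\theta$.

**Case $m\le n/2$.** Take $m$ early followers and $G=\lfloor n/m\rfloor-1$ late groups of size $m$. Let the other followers be ideal. Choose $x'>x$, so that $\tilde H\le H$.

Then $TU$ equals $\min(F,H)$ under the null and $\min(F,\tilde H)$ under the alternative. The two regrets are $\gtrsim|y|$ and $\gtrsim|y-y'|$, so their sum is $\gtrsim\theta$. With $\rho=m/n$, we have $1/(\rho(1-\rho))\le(1+G)^3$, and the claim follows.

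**Case $n/2<m<n$.** Let $\alpha=1-m/n$, so that $\varphi(m/n)\le\alpha\sqrt{\ln(2/\alpha)}\le\sqrt\alpha$. If $\alpha<1/d$, the claimed bound is at most $1/d$ and follows from Theorem 4. Otherwise, set
$$G=\min\{\lfloor1/(2\alpha)\rfloor,\lfloor d^{1/3}\rfloor\}.$$
Then $(1+G)^4\ge2/\alpha$ and $\theta=\sqrt{\ln(1+G)/d}\le1/G$.

Take $G$ early groups and $G$ late groups, each of size $n-m$. Let the other followers never be online. Choose $x'<x$, so that $\tilde H\ge H$ and $y'>0$. The objective leaves out the most visible group. Thus $TmU/(n-m)$ equals, under the two hypotheses,
$$\Phi_0=(G-1)(F+H)+\min(F,H),\qquad\Phi_1=(G-1)(F+H)+\min(F,\tilde H).$$
Since $F+H=2s-2\kappa\cosh y$, every $y$ satisfies
$$\Phi_0(y)\le\Phi_0(0)-\kappa|y|,\qquad\Phi_1(y)\le\Phi_0(0)+\kappa y.$$
At $y_1=\min\{y',1/(4G)\}$ we have $F\le\tilde H$, and so
$$\Phi_1(y_1)\ge\Phi_0(0)+\kappa y_1-2G\kappa y_1^2\ge\Phi_0(0)+\kappa y_1/2.$$
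It follows that $[\Phi_0(0)-\Phi_0(y)]+[\Phi_1(y_1)-\Phi_1(y)]\ge\kappa y_1/2\gtrsim\theta$ for every $y$. The two regrets therefore sum to $\gtrsim\alpha\theta\gtrsim\varphi(m/n)/\sqrt d$. ∎

## Appendix C. Proof of Lemma 7

**Uniform errors.** For follower $v$, let
$$e_v=\frac1T\int_0^T\Big(|s_v-\hat s_v|+\sup_a|S-\hat S|\Big)dt.$$
By (4), $|V_v-\hat V_v|\le e_v$ on $\Lambda$. The inequalities of Hoeffding and Minkowski, with part 1 of Definition 6, give $\|e_v\|_p\lesssim\sqrt{p/d}$.

Let $\bar e_j$ be the sum of the $j$ largest $e_v$, with $\bar e_0=0$. For $j\ge1$, Hölder's inequality with $p=2+\ln(n/j)$ gives
$$\mathbb E\bar e_j\le j(n/j)^{1/p}\max_v\|e_v\|_p\lesssim j\sqrt{\frac{2+\ln(n/j)}d}. \tag{6}$$
Write $R=R(\hat\lambda)$. Since $|U-\hat U|\le\bar e_m/m$, we have $R\le2\bar e_m/m$. This proves the lemma for $m\le n/2$, so assume $m>n/2$.

**Curvature.** Let $\lambda^*$ maximize $U$, and let $\bar\lambda=(\lambda^*+\hat\lambda)/2$. At each time $t$ put $g=\psi_{\lambda^*}-\psi_{\hat\lambda}$, and define
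$$\gamma_v=\frac1T\int_0^Ts_v(t)\,\mathbb E_A\,g(A)^2\,dt.$$
For $u,u'\in[0,1]$ we have $(u+u')/2-\sqrt{uu'}\ge(u-u')^2/8$. Applying this to $1-\psi_{\lambda^*}$ and $1-\psi_{\hat\lambda}$ gives
$$V_v(\bar\lambda)\ge\tfrac12V_v(\lambda^*)+\tfrac12V_v(\hat\lambda)+\gamma_v/8.$$
Sum over the set $\mathcal I$ of the $m$ least visible followers under $\bar\lambda$, and use $U(\bar\lambda)\le U(\lambda^*)$. We obtain
$$mR\ge\frac14\sum_{v\in\mathcal I}\gamma_v. \tag{7}$$

**Optimality.** Let $\xi_v=(V_v-\hat V_v)(\lambda^*)-(V_v-\hat V_v)(\hat\lambda)$, so that $|\xi_v|\le2e_v$. The quantity $mU$ is the sum of all visibilities minus the sum of the $n-m$ largest. Since $\hat U(\hat\lambda)\ge\hat U(\lambda^*)$,
$$mR\le\sum_v\xi_v+2\bar e_{n-m}\le\sum_{v\in\mathcal I}\xi_v+4\bar e_{n-m}.$$
Doubling this inequality and subtracting (7) yields
$$mR\le\sum_{v\in\mathcal I}(2\xi_v-\gamma_v/4)+8\bar e_{n-m}. \tag{8}$$

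**One follower at one time.** Write $s=s_v(t)$ and $\hat s=\hat s_v(t)$. The summand in (8) is the time average of
$$\Delta_v(t)=2\int_0^t(sS-\hat s\hat S)\,g'\,da-\frac s4\,\mathbb E_A\,g(A)^2.$$
If $s=0$, this vanishes almost surely. Otherwise, put $b=s\beta+s-\hat s$. By Definition 6,
$$sS-\hat s\hat S=\mathbb E_A[b(A)\mathbf 1\{A>a\}]+sr-(s-\hat s)(S-\hat S).$$
We have $g(0)=0$, $\int|g'|\le2$ and $2bg-sg^2/4\le4b^2/s$. Consequently,
$$\Delta_v(t)\le8\,\mathbb E_A\beta(A)^2+\frac{8(s-\hat s)^2}s+4\sup|r|+4|s-\hat s|\sup|S-\hat S|.$$
The right side is nonnegative and does not involve $g$. Its expectation is $\lesssim\varepsilon+1/d$, by Definition 6, the bound $\mathbb E(s-\hat s)^2\le s/d$ and Cauchy–Schwarz.

Thus the sum in (8) has expectation $\lesssim n(\varepsilon+1/d)$. Divide by $m>n/2$ and apply (6) to $\bar e_{n-m}$. ∎

## Appendix D. Proof of Lemma 8

We need two auxiliary lemmas. Let $\Pi$ be either a Poisson process of rate $d$ on $[0,x_0]$, or a set of $d$ independent uniform points on $[0,x_0]=[0,1]$. Put $W_0(x)=\Pi[0,x)/d-x$, held constant after $x_0$. A *noise path* is either $W_0$ or its conditional expectation given some $\sigma$-field. By Jensen's inequality, a bound on the mean of a convex functional of $W_0$ holds for every noise path. In particular, $\mathbb EW(x)^2\le x/d$.

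**Lemma 9.** *Let $W$ be a noise path and $\zeta\ge4/d$. There is a continuous, piecewise linear, eventually constant $\tilde W$ with $\tilde W(0)=0$ such that, for almost every $x$,*
$$\sup|W-\tilde W|\le\zeta,\qquad\mathbb E\tilde W'(x)^2\lesssim(d\zeta)^{-2},\qquad\mathbb E\tilde W(x)^2\lesssim x/d.$$

*Proof.* For a closed interval $I$, let $\mathrm{osc}_IW=\sup_IW-\inf_IW$. We first show that
$$\mathbb E\,(d\cdot\mathrm{osc}_IW-2)_+^6\lesssim(d|I|)^3. \tag{9}$$
It suffices to treat $W_0$ and $I\subset[0,x_0]$. Let $K$ be the number of points in $I$, and $\nu=d|I|$.

- If $\nu\le1$, then $d\cdot\mathrm{osc}_IW_0\le\max(K,1)$ and $\mathbb P\{K\ge j\}\le\nu^j/j!$. The expectation is at most $\sum_{j\ge3}j^6\nu^j/j!\lesssim\nu^3$.
- If $\nu>1$, condition on $K$, so that the points are independent and uniform in $I$. Then $d\cdot\mathrm{osc}_IW_0$ is at most $|K-\nu|$ plus $2K$ times the uniform error of their empirical distribution function. By DKW, its sixth moment is $\lesssim\mathbb E(K-\nu)^6+\mathbb EK^3\lesssim\nu^3$.

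Let $h=d\zeta^2$. Since $d\zeta-2\ge d\zeta/2$, inequality (9) gives $\mathbb P\{\mathrm{osc}_IW>\zeta\}\lesssim(|I|/h)^3$.

Start from the intervals $[jh,(j+1)h]$, and keep halving every interval whose oscillation exceeds $\zeta$. An interval of length $2^{-i}h$ is halved with probability $\lesssim8^{-i}$, and intervals beyond $x_0$ are never halved. So the expected number of halvings is finite, and the procedure stops almost surely.

Let $\tilde W$ interpolate $W$ linearly on the final intervals. Then $\sup|W-\tilde W|\le\zeta$. On a final interval of length $2^{-i}h$, the slope has magnitude at most $2^i\zeta/h$. Hence
$$\mathbb E\tilde W'(x)^2\lesssim(\zeta/h)^2\sum_{i\ge0}4^i8^{-i}\lesssim(d\zeta)^{-2}.$$
For $x\le h$, Cauchy–Schwarz gives $\mathbb E\tilde W(x)^2\lesssim x^2/(d\zeta)^2\le x/d$. For $x>h$, use $\tilde W^2\le2W^2+2\zeta^2$ and $\zeta^2\le x/d$. ∎

**Lemma 10.** *Let $x\ge0$, $x+u\ge0$ and $z=\sqrt k\,|u|/(k+x)$. Then*
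$$|Q(x)-Q(x+u)|\le4z,\qquad|Q(x)-Q(x+u)-q(x)u|\lesssim z^2.$$
*Moreover, $\int_0^\infty x\,q'(x)^2/q(x)\,dx=1$.*

*Proof.* From (1) and $yq_k(y)=kq_{k+1}(y)$ we get $q(y)\le2\sqrt k/(k+y)$. For $k\le2$ we have $|q_k'|\le1$. For $k\ge3$, Fourier inversion gives
$$|q_k'|\le\frac1{2\pi}\int_{\mathbb R}|\tau|(1+\tau^2)^{-k/2}d\tau=\frac1{\pi(k-2)}.$$
Together with the identity $y^2q_k'=k(k+1)q_{k+2}'-2kq_{k+1}$, this yields $|q'(y)|\lesssim k/(k+y)^2$.

If $|u|\le(k+x)/2$, both inequalities now follow from Taylor's theorem. Otherwise $z>1/2$, and their left sides are at most $1\le2z$ and $1+2z\le8z^2$, respectively.

Finally, let $X$ have density $q$. The integral equals $\mathbb E[X((k-1)/X-1)^2]$. This is $1$, because $\mathbb EX=k$ and, for $k\ge2$, $\mathbb E[1/X]=1/(k-1)$. ∎

We now prove Lemma 8. In Definition 6 we may let $\beta$ depend on an auxiliary variable coupled with $A$, since conditioning on $A$ does not increase its second moment.

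**The empirical estimate.** Part 1 follows from DKW. For part 2, use the quantile coupling $\{A>a\}=\{Y<S(a)\}$, with $Y$ uniform on $[0,1]$. Applied to the $d$ days, it gives $\hat S(a)=S(a)+W(S(a))$ for a noise path $W$.

Apply Lemma 9 with $\zeta=4d^{-2/3}$, and take $\beta=-\tilde W'(Y)$. Then $\mathbb E_Y[\beta\mathbf 1\{A>a\}]=-\tilde W(S(a))$. So $\sup|r|\le\zeta$ and $\mathbb E\beta^2\lesssim d^{-2/3}$, as required.

**The plug-in estimate.** Put $x(a)=\int_{t-a}^t\mu_v$. On this clock, the stories of all $d$ days together form a Poisson process of rate $d$ on $[0,x(t)]$. Given the counts in the pieces, the stories are uniform within each piece. Therefore
$$\int_{t-a}^t\hat\mu_v=x(a)+W(x(a)),\qquad W=\mathbb E[W_0\mid\text{piece counts}].$$

Let $Z=\sup_x\sqrt k\,|W(x)|/(k+x)$, and let $Z_0$ be the same functional of $W_0$. Applying (2) on each range $2^jk\le k+x\le2^{j+1}k$ gives
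$$\mathbb P\{Z_0>z\}\le\min\Big\{1,\ 2\sum_{j\ge0}e^{-2^jdz^2/(4+z)}\Big\}\le4e^{-dz^2/(4+z)}.$$
Hence $\|Z\|_p\le\|Z_0\|_p\lesssim\sqrt{p/d}+p/d$. By Lemma 10, $\sup|S-\hat S|\le\min(1,4Z)$, which proves part 1.

For part 2, let $\tilde W$ be either $W$ itself or an approximation from Lemma 9, and put $B=q\tilde W$. By Lemma 10 and (1),
$$S(a)-\hat S(a)=B(x(a))+r(a),\qquad\sup|r|\lesssim Z^2+k^{-1/2}\sup|W-\tilde W|,$$
and $\mathbb EZ^2\lesssim1/d$.

Couple $A$ with a variable $X$ of density $q$ so that $\{A>a\}=\{X>x(a)\}$ for $a<t$. Take $\beta=-B'(X)/q(X)$. Since $B$ vanishes at infinity, $\mathbb E_X[\beta\mathbf 1\{A>a\}]=B(x(a))$. Moreover,
$$\mathbb E\beta^2\le2\int q\,\mathbb E\tilde W'^2+2\int\frac{q'^2}q\,\mathbb E\tilde W^2\lesssim\int q\,\mathbb E\tilde W'^2+\frac1d,$$
by $\mathbb E\tilde W(x)^2\lesssim x/d$ and the last claim of Lemma 10. It remains to compare the two choices of $\tilde W$.

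- Take $\tilde W=W$. A piece with daily mean $c>0$ contributes one linear segment of length at most $c$, whose slope has second moment $1/(dc)$. By (1), $\int q\,\mathbb EW'^2\le M/(d\sqrt k)$.
- Take $\tilde W$ from Lemma 9 with $\zeta=4k^{1/6}d^{-2/3}$. Then $\int q\,\mathbb E\tilde W'^2$ and $k^{-1/2}\zeta$ are both $\lesssim(d\sqrt k)^{-2/3}$.

The better of the two choices gives the stated $\varepsilon$. ∎
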